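\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pa}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Zcal}{{\mathcal Z}}
\newcommand{\hh}{\hat h_{\lambda,\Pi}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{A Short Proof of the Nystr\"om Error Rates\\ for Kernel Density Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
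\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Della Vecchia, Filipovi\'c and Schneider on kernel density machines (KDM), which provides error rates for a Nystr\"om estimator of a Radon--Nikodym derivative. We work in the maximum of the kernel norm and a rescaled $L^2$-norm. In this norm one inequality controls both the regularization and the low-rank error, and both rates follow from testing the normal equation against a single function. No intermediate estimator and no operator inverse is needed. The proof gives smaller constants under a weaker condition on the sample size. The original statement tacitly assumes that the supremum of the kernel is at least one, and in that case we recover it exactly. For smaller kernels we prove it with two adjusted constants, and we show that it is false if either adjustment is omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

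The density $g_\star=\frac{d\Q}{d\Pa}$ of one probability measure relative to another is the unknown in two-sample testing, covariate shift and the estimation of conditional distributions. The kernel density machines (KDM) of \citet{DFS} learn it from samples of $\Pa$ and $\Q$ by regularized least squares in a reproducing kernel Hilbert space (RKHS). For large samples, the problem is restricted to the span of $m$ kernel functions. The main result of that paper, its Theorem~4.2, concerns this Nystr\"om estimator under a source condition of order $\nu\in[0,1/2]$. With $n$ observations and $m$ of order $n^{1/(2+2\nu)}\log n$, the RKHS error is $O(n^{-\nu/(2+2\nu)})$ and the excess squared $L^2$-error is $O(n^{-(1+2\nu)/(2+2\nu)})$, with high probability and explicit constants.

The original proof reaches the target through two intermediate functions, the full sample estimator and the regularized population solution. Each of the three resulting differences is bounded in each of the two norms. This takes spectral estimates for the regularization error, a finite-sample theorem for the full estimator that rests on a bound going back to \citet{MR}, and four chains of operator norm inequalities. The chains in turn use several results of \citet{RCR}: a bound on a projected resolvent, interpolation bounds for fractional powers of operators, a perturbation bound, and an operator Bernstein inequality.

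We compare the estimator directly with the target, in the norm
\[
\|f\|_\lambda=\max\big\{\|f\|_\Hcal,\ (2\lambda)^{-1/2}\|f\|_{L^2_\Pa}\big\},
\]
where $\lambda$ is the regularization parameter. Each hypothesis of the theorem has a plain meaning in this norm. The source condition bounds the dual norm of the target. The condition on the Nystr\"om points says that $\|\cdot\|_\lambda$ equals the RKHS norm on the orthogonal complement of the Nystr\"om space. The condition on the sample size makes $\|\cdot\|_\lambda$ equivalent to the regularized empirical norm. What remains is to expand one square.

\paragraph{Related work.}
The operator approach to Nystr\"om rates is due to \citet{RCR}. \citet{LC} treat more general projections in regression, and \citet{MSS} use the operator approach under covariate shift. Our argument is variational. Its last step is a perturbed form of C\'ea's lemma for Galerkin methods, see \citet{Cia}. \citet[Proposition~3.9]{FT} apply C\'ea's lemma to compare a Nystr\"om solution with the full kernel solution at fixed collocation points, and do not study convergence to the target. \citet{DDMR} analyze Nystr\"om estimators for convex losses without closed forms, by means of empirical process theory.

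The two concentration bounds that we use are of a known type, and we include their short proofs so that nothing is left to a reference. The first is the Hoeffding inequality of \citet{Pin}, together with his use of the hyperbolic cosine. The second is a variant of the matrix Chernoff bound of \citet{AW} and \citet{Tro}. Its proof combines a compensated trace exponential as in \citet{Oli}, the subtraction of the identity as in \citet{HKZ}, and a second-derivative estimate familiar from \citet{Nes}. It needs neither Lieb's concavity theorem nor the Golden--Thompson inequality.

\paragraph{Contributions.}
(i) We replace the error decomposition by one deterministic inequality, Proposition~\ref{prop:det}, which covers both norms and all $\nu\in[0,1/2]$ at once.
(ii) We deduce the theorem of \citet{DFS}, for all subsampling schemes that it admits, from a sharper bound that holds uniformly over the admissible sets of Nystr\"om points.
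(iii) We identify a normalization of the kernel without which the original statement fails.

\paragraph{Organization.}
Section~\ref{sec:framework} recalls the model. Section~\ref{sec:sample} states the two concentration bounds. Section~\ref{sec:nystrom} gives the deterministic inequality and the error rates, and Section~\ref{sec:conclusion} sums up. All proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples} contains two counterexamples, on which the proofs do not depend.

\section{Kernel density machines: Setting and assumptions}\label{sec:framework}

We adopt the setting of \citet{DFS}. Let $\Q\ll\Pa$ be probability measures on a countably generated measurable space $\Zcal$, with $g_\star=\frac{d\Q}{d\Pa}\in L^2_\Pa$. Let $\Hcal$ be a separable RKHS on $\Zcal$ whose kernel $k$ is measurable and satisfies $\kappa\coloneqq\sup_z k(z,z)^{1/2}<\infty$. Write $k_z\coloneqq k(\cdot,z)$, let $J\colon\Hcal\to L^2_\Pa$ be the canonical embedding, and set
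\[
C\coloneqq J^\ast J=\int_\Zcal k_z\otimes k_z\,\Pa(dz),\qquad\text{so that}\quad \|C\|\le\tr C\le\kappa^2 .
\]
We exclude the trivial case $C=0$. Given a bounded measurable prior function $p$, the candidate density $p+Jh$ has the error
\[
\Ecal(h)\coloneqq\|g_\star-p-Jh\|_{L^2_\Pa}^2,\qquad h\in\Hcal.
\]

\medskip
\noindent\textbf{Standing Assumption} (source condition).
\emph{The error $\Ecal$ has a minimizer of the form $h_0=C^\nu w$, where $\nu\in[0,1/2]$ and $w\in\Hcal$. We write $R\coloneqq\|w\|_\Hcal$.}
\medskip

Here $C^0=I$. The choice of $w$ with least norm gives the constant $R=\|C^{-\nu}h_0\|_\Hcal$ of \citet{DFS}. As $h_0$ is a minimizer, $g_\star-p-Jh_0$ is orthogonal to the image of $J$. Hence, for all $f\in\Hcal$,
\begin{equation}\label{eq:orth}
\int_\Zcal f\,d\Q=\int_\Zcal (p+h_0)f\,d\Pa
\qquad\text{and}\qquad
\Ecal(f)-\Ecal(h_0)=\|J(f-h_0)\|_{L^2_\Pa}^2 .
\end{equation}

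\section{Sample quantities and concentration bounds}\label{sec:sample}

Let $z_{\Pa,1},\dots,z_{\Pa,n}$ and $z_{\Q,1},\dots,z_{\Q,n}$ be independent i.i.d.\ samples from $\Pa$ and $\Q$, and define
\[
\hat C\coloneqq\frac1n\sum_{i=1}^n k_{z_{\Pa,i}}\otimes k_{z_{\Pa,i}},\qquad
\hat b\coloneqq\frac1n\sum_{i=1}^n\big(k_{z_{\Q,i}}-p(z_{\Pa,i})k_{z_{\Pa,i}}\big),\qquad
u\coloneqq\hat b-\hat Ch_0 .
\]
Up to a constant, $\langle\hat Ch,h\rangle_\Hcal-2\langle\hat b,h\rangle_\Hcal$ is an unbiased estimate of $\Ecal(h)$. We need two facts about the sample: the residual $u$ is small, and $\hat C$ is comparable to $C$ in the semidefinite order $\preceq$. Throughout, $\eta\in(0,1)$ and $\lambda>0$.

\begin{lemma}\label{lem:noise}
Let $M\coloneqq\kappa(1+\|p\|_\infty+R\kappa^{1+2\nu})$. With probability at least $1-\eta/3$,
\[
\|u\|_\Hcal\le M\sqrt{2\log(6/\eta)/n}.
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
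If $n\lambda\ge\kappa^2\log(24n/\eta)$, then, with probability at least $1-\eta/3$,
\begin{equation}\label{eq:cov}
\tfrac12C-\lambda\preceq\hat C\preceq2C+\lambda .
\end{equation}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:noise} and~\ref{app:cov}.

\section{Nystr\"om approximation and error rates}\label{sec:nystrom}

For an index set $\Pi\subseteq\{1,\dots,n\}$ of size $m$, let $P_\Pi$ be the orthogonal projection in $\Hcal$ onto $\Hcal_\Pi\coloneqq\spn\{k_{z_{\Pa,i}}:i\in\Pi\}$. The Nystr\"om estimator $\hh$ minimizes $\langle(\hat C+\lambda)h,h\rangle_\Hcal-2\langle\hat b,h\rangle_\Hcal$ over $\Hcal_\Pi$. It is thus the unique element of $\Hcal_\Pi$ that solves the normal equation\footnote{In the notation of \citet{DFS}, equation \eqref{eq:normal} for $\hh=k(\cdot,\bm z_\Pi^\top)\bm\alpha$ reads $(\bm K_{\Pi,\Pa}\bm K_{\Pa,\Pi}+n\lambda\bm K_{\Pi,\Pi})\bm\alpha=\bm K_{\Pi,\Q}\bm1-\bm K_{\Pi,\Pa}\bm p$. This system is solvable, and its pseudoinverse solution is their coordinate formula.}
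\begin{equation}\label{eq:normal}
\langle(\hat C+\lambda)\hh,v\rangle_\Hcal=\langle\hat b,v\rangle_\Hcal\qquad\text{for all }v\in\Hcal_\Pi .
\end{equation}
The quality of $\Pi$ is measured by the computational error of \citet{RCR},
\[
\Ccal_{\lambda,\Pi}\coloneqq\|(I-P_\Pi)(C+\lambda)^{1/2}\|^2=\|(C+\lambda)^{1/2}(I-P_\Pi)\|^2 .
\]
We measure the estimation error in the norm
\begin{equation}\label{eq:norm}
\|f\|_\lambda\coloneqq\max\big\{\|f\|_\Hcal,\ (2\lambda)^{-1/2}\|Jf\|_{L^2_\Pa}\big\}.
\end{equation}
The following deterministic inequality, proved in Appendix~\ref{app:det}, is the core of the paper.

\begin{proposition}\label{prop:det}
If \eqref{eq:cov} holds and $\Ccal_{\lambda,\Pi}\le3\lambda$, then
\[
\|\hh-h_0\|_\lambda\le\sqrt7\,R(2\lambda)^\nu+\lambda^{-1}\|u\|_\Hcal .
\]
\end{proposition}

The events in Lemmas~\ref{lem:noise} and~\ref{lem:cov} do not involve $\Pi$. So if $n\lambda\ge\kappa^2\log(24n/\eta)$, then with probability at least $1-2\eta/3$,
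\begin{equation}\label{eq:main}
\|\hh-h_0\|_\lambda\le\sqrt7\,R(2\lambda)^\nu+\frac{M\sqrt{2\log(6/\eta)}}{\lambda\sqrt n}
\qquad\text{for every $\Pi$ with $\Ccal_{\lambda,\Pi}\le3\lambda$.}
\end{equation}
Balancing the two terms gives the main theorem. We write $\bar\kappa\coloneqq\max\{\kappa,1\}$.

\begin{theorem}[{\citealp[Theorem~4.2]{DFS}}]\label{thm:main}
Let $\Pi$ be chosen by a possibly random scheme with the following property: for every $s\in(0,1)$, we have $\Ccal_{\lambda,\Pi}\le3\lambda$ with probability at least $1-s$ whenever $m\ge C_{CE}(s,\lambda,n)$, where $C_{CE}(s,\lambda,n)=O(\lambda^{-1}\log n)$. Suppose that
\begin{equation}\label{eq:ncond}
n^{(1+2\nu)/(2+2\nu)}\ge\frac{13\kappa^2}{\|C\|}\Big(\log\frac{24\bar\kappa^2}{\eta}+\frac{\log n}{2+2\nu}\Big).
\end{equation}
Take $\lambda=\|C\|n^{-1/(2+2\nu)}$ and $m\ge C_{CE}(\eta/3,\lambda,n)=O(n^{1/(2+2\nu)}\log n)$. Then, with probability at least $1-\eta$, both
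\begin{align}
\|\hh-h_0\|_\Hcal&\le\Big((3^{1+\nu}+1-\nu)R\|C\|^\nu+1.16\,C_\Delta\Big)\,n^{-\frac{\nu}{2+2\nu}},\label{eq:rateH}\\
\Ecal(\hh)-\Ecal(h_0)&\le\Big((4.19\cdot3^\nu+\tfrac12+\nu)R\|C\|^\nu+1.42\,C_\Delta\Big)^2\|C\|\,n^{-\frac{1+2\nu}{2+2\nu}}\label{eq:rateL}
\end{align}
hold, where
\begin{equation}\label{eq:CDelta}
C_\Delta\coloneqq2\kappa\sqrt{2\log(12/\eta)}\,\big(1+\|p\|_\infty+R\bar\kappa^3\big)\big(1+0.07\eta^{-1/2}\big)\|C\|^{-1}.
\end{equation}
\end{theorem}

The substitution is carried out in Appendix~\ref{app:main}.

\begin{remark}\label{rem:kappa}
The original statement has $\kappa$ in the two places where we write $\bar\kappa$, and is otherwise the same. The two statements therefore coincide for $\kappa\ge1$, which the original proof uses when it bounds $\kappa^{2\nu}R$ by $\kappa^2R$. For small $\kappa$, the theorem becomes false if $\bar\kappa$ is replaced by $\kappa$ in either \eqref{eq:ncond} or \eqref{eq:CDelta}, as Appendix~\ref{app:examples} shows.
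\end{remark}

\begin{remark}
The bound \eqref{eq:main} is logarithmic in $1/\eta$, and it shows that the factor $2(1+0.07\eta^{-1/2})$ can be deleted from \eqref{eq:CDelta}. In the original proof, the number $0.07$ appears as an upper bound for $(1+1/40)\sqrt6\approx2.51$. Theorem~\ref{thm:main} shows that the stated constant is valid despite this slip.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Nystr\"om rates for KDM follow from the normal equation and two elementary tail bounds, once the error is measured in the norm \eqref{eq:norm}. Proposition~\ref{prop:det} does not use the form of $\hat b$, nor that $\Hcal_\Pi$ is spanned by kernel functions at the $\Pa$-sample. It therefore applies as well to Nystr\"om points taken from both samples, to other closed subspaces, and to kernel ridge regression.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

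We have $u=n^{-1}\sum_i\xi_i$ for the i.i.d.\ vectors $\xi_i\coloneqq k_{z_{\Q,i}}-(p+h_0)(z_{\Pa,i})\,k_{z_{\Pa,i}}$. They are centered by \eqref{eq:orth}, and $\|\xi_i\|_\Hcal\le M$ because $\|h_0\|_\infty\le\kappa\|h_0\|_\Hcal\le\kappa^{1+2\nu}R$.

Fix $x\in\Hcal$ and $\theta>0$, and put $\rho\coloneqq\|x\|_\Hcal$ and $c\coloneqq\theta M$. Then $\|x+\theta\xi_i\|_\Hcal^2\le\rho^2+c^2+2\theta\langle x,\xi_i\rangle_\Hcal$. The right side lies in $[(\rho-c)^2,(\rho+c)^2]$, and its mean is the midpoint of this interval. Since $y\mapsto\cosh\sqrt y$ is increasing and convex,
\[
\E\cosh\|x+\theta\xi_i\|_\Hcal\le\tfrac12\cosh(\rho-c)+\tfrac12\cosh(\rho+c)=\cosh\rho\,\cosh c\le\e^{c^2/2}\cosh\|x\|_\Hcal .
\]
Applying this $n$ times gives $\E\cosh(\theta n\|u\|_\Hcal)\le\e^{n\theta^2M^2/2}$. By Markov's inequality with $\theta=t/M^2$, the event $\|u\|_\Hcal>t$ has probability at most $2\e^{-nt^2/(2M^2)}$. This equals $\eta/3$ for $t=M\sqrt{2\log(6/\eta)/n}$.\qed

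\subsection{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

For a self-adjoint trace-class operator $A$, let $\Phi(A)\coloneqq\tr(\e^A-I)$. Let $X$ be trace-class with $0\preceq X\preceq I$, and put $\psi(s)\coloneqq\Phi(A+sX)$. Termwise differentiation of the exponential series gives $\psi'(s)=\tr(X\e^{A+sX})$. We differentiate once more by Duhamel's formula and evaluate the trace in an orthonormal eigenbasis of $A+sX$, with eigenvalues $a_j$. By convexity of the exponential function and $X^2\preceq X$,
\[
0\le\psi''(s)=\sum_{j,l}X_{jl}^2\int_0^1\e^{ta_j+(1-t)a_l}\,dt\le\sum_{j,l}X_{jl}^2\,\frac{\e^{a_j}+\e^{a_l}}2=\tr(X^2\e^{A+sX})\le\psi'(s).
\]
So $\psi'(s)$ is nondecreasing and $\e^{-s}\psi'(s)$ is nonincreasing. Integration from $0$ to $s$ yields
\begin{equation}\label{eq:trace}
s\tr(X\e^A)\le\Phi(A+sX)-\Phi(A)\le(\e^s-1)\tr(X\e^A)\qquad\text{for all real }s.
\end{equation}

The operators $X_i\coloneqq\kappa^{-2}k_{z_{\Pa,i}}\otimes k_{z_{\Pa,i}}$ and their mean $\bar X\coloneqq\kappa^{-2}C$ are positive semidefinite with trace at most one. Fix $\theta\in\{-1,1\}$. The upper bound in \eqref{eq:trace} for $X_i$, followed by the lower bound for $\bar X$, gives for every $A$
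\[
\E\,\Phi(A+\theta X_i)\le\Phi(A)+(\e^\theta-1)\tr(\bar X\e^A)\le\Phi\big(A+(\e^\theta-1)\bar X\big).
\]
In $Y\coloneqq\sum_i\theta X_i-n(\e^\theta-1)\bar X$ we may thus replace the independent terms $\theta X_i$ one at a time by $(\e^\theta-1)\bar X$, and we find $\E\,\Phi(Y)\le\Phi(0)=0$.

The eigenvalues $y_j$ of $Y$ satisfy $\sum_j|y_j|\le3n$. As $\e^y-1\ge-|y|$, it follows that $\sup_j\e^{y_j}\le\Phi(Y)+4n$. By Markov's inequality, $Y\preceq n\lambda/\kappa^2$ fails with probability at most $4n\e^{-n\lambda/\kappa^2}\le\eta/6$. Hence, with probability at least $1-\eta/3$, we have $\theta\hat C-(\e^\theta-1)C\preceq\lambda$ for both signs of $\theta$. This implies \eqref{eq:cov}, since $\e-1\le2$ and $1-\e^{-1}\ge1/2$.\qed

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

Put $B\coloneqq R(2\lambda)^\nu$. We apply the scalar inequality $t^{2\nu}\le1-2\nu+2\nu t$, valid for $t\ge0$, to the eigenvalues of $C/(2\lambda)$. This gives $\|(C/(2\lambda))^\nu f\|_\Hcal\le\|f\|_\lambda$, and therefore
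\begin{equation}\label{eq:dual}
|\langle h_0,f\rangle_\Hcal|=|\langle w,C^\nu f\rangle_\Hcal|\le B\|f\|_\lambda,\qquad f\in\Hcal .
\end{equation}

Let $r\coloneqq(I-P_\Pi)h_0$. From $\Ccal_{\lambda,\Pi}\le3\lambda$ we get $\|Jr\|_{L^2_\Pa}^2+\lambda\|r\|_\Hcal^2\le3\lambda\|r\|_\Hcal^2$, which means that $\|r\|_\lambda=\|r\|_\Hcal$. Thus $\|r\|_\lambda^2=\langle h_0,r\rangle_\Hcal$, and \eqref{eq:dual} gives $\|r\|_\lambda\le B$.

By \eqref{eq:cov}, the inner product $\langle f,g\rangle_n\coloneqq\lambda^{-1}\langle(\hat C+\lambda)f,g\rangle_\Hcal$ satisfies
\begin{equation}\label{eq:equiv}
\|f\|_\lambda^2\le\|f\|_n^2\le2\|f\|_\Hcal^2+2\lambda^{-1}\|Jf\|_{L^2_\Pa}^2\le6\|f\|_\lambda^2 .
\end{equation}

Now let $d\coloneqq\hh-h_0$, and test \eqref{eq:normal} against $v\coloneqq d+r=\hh-P_\Pi h_0\in\Hcal_\Pi$. With $D\coloneqq B+\lambda^{-1}\|u\|_\Hcal$, we obtain from \eqref{eq:dual} and \eqref{eq:equiv} that
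\[
\langle d,v\rangle_n=\langle\lambda^{-1}u-h_0,v\rangle_\Hcal\le D\|v\|_n .
\]
Expanding $\|r\|_n^2=\|v-d\|_n^2$ gives
\[
\|d\|_\lambda^2\le\|d\|_n^2=\|r\|_n^2+2\langle d,v\rangle_n-\|v\|_n^2\le6B^2+D^2\le\big(\sqrt7B+\lambda^{-1}\|u\|_\Hcal\big)^2,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\bar\kappa\ge1$ and $2+2\nu\le3$, condition \eqref{eq:ncond} implies $n\lambda\ge\kappa^2\log(24n/\eta)$. By a union bound, \eqref{eq:main} and $\Ccal_{\lambda,\Pi}\le3\lambda$ hold together with probability at least $1-\eta$. We have $(\lambda\sqrt n)^{-1}=\|C\|^{-1}n^{-\nu/(2+2\nu)}$, and $M\sqrt{2\log(6/\eta)}\,\|C\|^{-1}\le C_\Delta$ because $\kappa^{1+2\nu}\le\bar\kappa^3$. On this event, therefore,
\[
\|\hh-h_0\|_\lambda\le\big(\sqrt7\,2^\nu R\|C\|^\nu+C_\Delta\big)\,n^{-\nu/(2+2\nu)} .
\]
As $\sqrt7<3$, this gives \eqref{eq:rateH}. By \eqref{eq:orth} and \eqref{eq:norm}, we have $\Ecal(\hh)-\Ecal(h_0)\le2\lambda\|\hh-h_0\|_\lambda^2$. As $\sqrt{14}<4.19$ and $\sqrt2<1.42$, this gives \eqref{eq:rateL}.\qed

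\section{Counterexamples for small kernels}\label{app:examples}

The following examples justify Remark~\ref{rem:kappa}. In both, $\nu=0$, $\eta=1/20$, $\lambda=\|C\|n^{-1/2}$, and $n$ is large. The kernel is $k(z,z')=\phi(z)^\top\phi(z')$, where the features $\phi(z)$ span a Euclidean space with orthonormal basis $(e_j)$. We identify $\Hcal$ with this space and write $\hh=\sum_j\beta_je_j$.

We use uniform subsampling, which is an admissible scheme \citep[Remark~4.3]{DFS}, with $m=n$. In each example we check that $\Ccal_{\lambda,\Pi}\le3\lambda$ with probability tending to one. So we may take $C_{CE}(\eta/3,\lambda,n)=n$ at this one argument, which does not affect the growth condition on $C_{CE}$.

\paragraph{Replacing $\bar\kappa$ by $\kappa$ in \eqref{eq:CDelta}.}
Fix $a\in(0,1/2)$, and let $N=n^3$, $\Zcal=\{\ast,0,1,\dots,N\}$ and $p=0$. For $1\le j\le N$ set
\begin{gather*}
\phi(\ast)=0,\qquad\phi(0)=ae_0,\qquad\phi(j)=a(e_0+e_j),\\
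\Q(\{0\})=\tfrac12,\qquad\Q(\{j\})=\tfrac1{2N},\qquad\Pa=(1-a^2)\delta_\ast+a^2\Q .
\end{gather*}
Then $h_0=a^{-3}e_0$, $R=a^{-3}$, $\kappa=\sqrt2a$ and $a^4\le\|C\|\le2a^4$, so \eqref{eq:ncond} holds for large $n$. Since $R\kappa^3=2^{3/2}$ and $\kappa/\|C\|\le\sqrt2R$, the modified right side of \eqref{eq:rateH} is at most $KR$ for a numerical constant $K$.

Let $n_0$ be the number of occurrences of $0$ in the $\Pa$-sample, and let $S$ be the set of points $j\ge1$ that occur in it. Both $n_0/n$ and $|S|/n$ tend to $a^2/2$ in probability. With probability tending to one, $n_0\ge1$ and no $j\ge1$ occurs twice in the combined sample. In that case $\Hcal_\Pi=\spn\{e_j:j\in S\cup\{0\}\}$. Every $f\perp\Hcal_\Pi$ then satisfies $\|Jf\|_{L^2_\Pa}^2=a^4\|f\|_\Hcal^2/(2N)$, so $\Ccal_{\lambda,\Pi}\le3\lambda$. With $\tau\coloneqq n\lambda/a^2\in[a^2\sqrt n,2a^2\sqrt n]$, equation \eqref{eq:normal} reads
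\[
\beta_j=-\frac{\beta_0}{1+\tau}\quad(j\in S),\qquad\Big(n_0+\frac{|S|\tau}{1+\tau}+\tau\Big)\beta_0=\frac na .
\]
Hence $\beta_0\to R$ in probability, and $\|\hh-h_0\|_\Hcal\ge|S|^{1/2}\beta_0/(1+\tau)\ge R/(3a)$ with probability tending to one. This exceeds $KR$ if $a<1/(3K)$.

\paragraph{Replacing $\bar\kappa$ by $\kappa$ in \eqref{eq:ncond}.}
Let $N=\lceil n^{2/3}\rceil$, $\Zcal=\{\pm1,\dots,\pm N\}$, $\Q=\Pa$ and $p=1$, so that we can take $h_0=0$ and $R=0$. For $1\le j\le N$ set
\[
\phi(j)=n^{-1}e_j,\qquad\phi(-j)=n^{-3}e_j,\qquad\Pa(\{j\})=\tfrac1n,\qquad\Pa(\{-j\})=\tfrac1N-\tfrac1n .
\]
Then $\kappa=1/n$, so the modified right side of \eqref{eq:ncond} is negative for large $n$. Moreover, $C=\|C\|I$ with $\|C\|\sim n^{-3}$, and the right side of \eqref{eq:rateL} is $O(n^{1/2})$.

With probability tending to one, the $\Pa$-sample contains every point $-j$. Then $\Hcal_\Pi=\Hcal$ and $\Ccal_{\lambda,\Pi}=0$. A given $j\ge1$ occurs in the $\Q$-sample but not in the $\Pa$-sample with probability tending to $\e^{-1}(1-\e^{-1})>1/5$. So, for large $n$, there are at least $N/10$ such $j$ with probability at least $1/10$. For each of them, \eqref{eq:normal} with $v=e_j$ gives
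\[
\beta_j\ge\frac{n^{-1}-n^{-2}}{n^{-5}+n\lambda}\sim n^{3/2}.
\]
Thus $\Ecal(\hh)-\Ecal(h_0)=\|C\|\sum_j\beta_j^2\ge n^{2/3}/11$ with probability at least $1/10-o(1)>\eta$, and \eqref{eq:rateL} fails for large $n$.

\end{document}
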